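# Predicting Ground State Properties Without a Gap: Disorder and a Sharp Threshold in Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machine learning (ML) algorithms can predict local ground state properties from a number of samples independent of the system size $n$, provided the Hamiltonian is gapped throughout parameter space. The random Heisenberg model on which they are usually tested does not meet this condition. We show that in low dimensions the randomness of the couplings can take the place of the gap. We consider any geometrically local Hamiltonian with independent, continuously distributed couplings, at any temperature including zero, and predict the individual local observables that the couplings multiply. In one dimension, ridge regression reaches any fixed mean squared error from a constant number of samples. In two dimensions, a constant number of samples suffices to match the best predictor of any fixed order, however nonlocal that predictor is. In three or more dimensions, every learner needs $n^{\Omega(1)}$ samples for the same task.

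## I. Introduction

Preparing a quantum many-body ground state is expensive. One would like to measure a few of them and then predict the outcome at new values of the couplings. Huang et al. [1] proved that for gapped, geometrically local Hamiltonians, $n^{O(1/\epsilon)}$ samples give prediction error $\epsilon$. Lewis et al. [2] reduced this to $\log(n)\,2^{\mathrm{polylog}(1/\epsilon)}$, and Wanner et al. [3] removed the dependence on $n$. There are extensions to states with decaying correlations or local indistinguishability [4], to long-range interactions [5], and to families with few parameters [6].

When the number of parameters is extensive, these guarantees rest on a promise about the physics. The whole parameter space must lie in one well-behaved phase, so that distant couplings hardly affect a local observable. This promise is hard to verify, and generic random local Hamiltonians are gapless [7]. It also fails for the numerical benchmark of [1–3], the Heisenberg antiferromagnet with couplings uniform in $[0,2]$.

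Our starting point is an extra hypothesis in the neural network theorem of [3], which asks for independent couplings with smooth positive densities. There it is a technical condition imposed on top of the gap. Unlike the gap, the benchmark satisfies it. This suggests two questions.

**Question 1.** *Is randomness of the couplings, with no assumption on the spectrum or the phase, enough for constant sample complexity?*

**Question 2.** *If so, in which dimensions?*

We study the observables that the couplings multiply, such as the bond correlations of the Heisenberg model. Each is predicted separately, and the squared errors are averaged.

**Theorem 1 (Informal).** *For every one-dimensional local Hamiltonian with independent random couplings, ridge regression achieves error $\epsilon$ with a number of samples independent of $n$.*

A predictor has *order $k$* if it is a sum of functions of at most $k$ couplings each, located anywhere in the system. The models of [1–3] have bounded order at fixed accuracy.

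**Theorem 2 (Informal).** *For every two-dimensional local Hamiltonian with independent random couplings, ridge regression on $\exp(\mathrm{poly}(k/\epsilon))$ samples comes within $\epsilon$ of the best predictor of order $k$.*

**Theorem 3 (Informal).** *In dimension $d\ge3$, this task needs $n^{\Omega(1)}$ samples, even for $k=1$ and constant $\epsilon$. In dimension two, it needs $\exp(\Omega(\epsilon^{-1/3}))$ samples if each observable is fitted from its own labels.*

The threshold is that of Imry and Ma [8]. Aizenman and Wehr [9] proved that for $d\le2$, disorder makes the *spatial average* of the coupled observable insensitive to boundary conditions, and [10] extended this to quantum systems. The closest earlier result is by Dario, Harel and Peled [11]. For classical planar systems with Gaussian disorder, they control deterministically weighted averages and disorder means, at a rate that is a power of $1/\log\log L$. A predictor needs more, namely the value at each site as a function of the disorder. We obtain this in full in one dimension, and to every fixed order in two.

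We do not prove that the full error is small for every two-dimensional Hamiltonian. Corollary 1 identifies the only remaining obstruction for local models.

## II. Preliminaries

### A. Problem statement

Let $\Lambda=\{1,\dots,L\}^d$ have open or periodic boundary conditions, and let $n=L^d$. Each site carries a Hilbert space of arbitrary finite dimension. We consider
$$H(x)=H_0-\sum_{i=1}^m x_iV_i,\qquad x\in[-1,1]^m,$$
under two assumptions.

(a) *Locality.* $H_0$ is a sum of terms. These terms and the $V_i$ are Hermitian, have norm at most $1$, and have nonempty supports of $\ell^\infty$-diameter at most $R$. Each site lies in at most $\Delta$ supports.

(b) *Disorder.* The $x_i$ are independent, with densities $g_i$ on $[-1,1]$ such that $\log g_i$ is $\Gamma$-Lipschitz.

Constants $C,c$ and $O(\cdot)$ depend only on $d,R,\Delta,\Gamma$. For $\beta\in(0,\infty]$, let $\rho(x)$ be the Gibbs state of $H(x)$. At $\beta=\infty$ this is the uniform mixture over the ground space. The targets are
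$$f_i(x)=\operatorname{tr}(V_i\rho(x)).$$

The training data are $N$ independent copies of a pair $(x,y)$, with $y\in[-1,1]^m$ and $\mathbb E[y_i\mid x]=f_i(x)$. Single measurement outcomes qualify, so $O(1)$ copies of $\rho(x)$ per sample suffice. The learner knows the constants and one site $p_i\in\operatorname{supp}V_i$ for each $i$. It need not know $H_0$, $V_i$, $g_i$ or $\beta$.

Write $\|\cdot\|$ for the $L^2$ norm under the law of $x$. Every $u\in L^2$ has an orthogonal Efron–Stein, or ANOVA, decomposition $u=\sum_{S\subseteq[m]}u_S$, where $u_S$ depends only on $x_S$ and has mean zero in each of those coordinates [12]. The best approximation of order $k$ is $u^{\le k}=\sum_{|S|\le k}u_S$. Put $\mathrm{opt}_k(i)=\|f_i-f_i^{\le k}\|^2$. For predictors $h=(h_i)$ define
$$\mathrm{err}(h)=\frac1n\sum_i\|h_i-f_i\|^2,\qquad 
\mathcal E_k(h)=\frac1n\sum_i\big(\|h_i-f_i\|^2-\mathrm{opt}_k(i)\big)_+ .$$

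The restriction to the $V_i$ matters. In the chain $-Z_1-\sum_jx_jZ_jZ_{j+1}$, the expectation of $Z_i$ is $\prod_{j<i}\operatorname{sign}x_j$, which has no local approximation. However, any local observable becomes one of the $V_i$ once a weak random coupling to it is present.

### B. Review of previous algorithm

The regression models of [2, 3] discretize the couplings near an observable and fit a linear function of indicator features. We use this method with a cap on the order.

Fix integers $r,q,k$ and divide $[-1,1]$ into $q$ equal bins. Let $\mathcal N_i=\{j:\operatorname{dist}(p_i,p_j)\le2r\}$, a set of size at most $M=\Delta(4r+1)^d$. For each $S\subseteq\mathcal N_i$ with $|S|\le k$ and each assignment of bins to $S$, take the indicator that $x_S$ lies in those bins. There are at most $D=(Mq+1)^k$ such features.

The predictor $h_i$ minimizes the empirical squared error on the labels $y_i$ over weight vectors of Euclidean norm at most $2^k\sqrt D$. Training takes time $n\cdot\mathrm{poly}(N,D)$.

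## III. Main results

Throughout, $0<\epsilon,\delta<1/2$.

### A. Constant sample complexity in one dimension

**Theorem 4.** *Let $d=1$ and assume (a) and (b). For suitable $r,q,k$ independent of $n$, the algorithm with*
$$N=\log(2/\delta)\,\exp\exp\exp\big(O(1/\epsilon)\big)$$
*samples achieves $\mathrm{err}(h)\le\epsilon$ with probability at least $1-\delta$.*

Behind this is a locality statement, Theorem 7: cutting the chain into pieces of constant length barely changes most of the $f_i$. If the Hamiltonian is known and the local dimension is bounded, the same accuracy is therefore reached in linear time with no data.

*Proof ideas.* The environment of an interval can shift its energy by only $O(1)$. Its local expectation values thus form an approximate subgradient of a convex function. Approximate subgradients are nearly unique wherever that function is touched from above by a paraboloid. We show that this happens with a probability independent of the length of the interval. Trying many length scales then covers almost all sites.

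### B. Constant sample complexity in two dimensions

**Theorem 5.** *Let $d\in\{1,2\}$ and $k\ge1$, and assume (a) and (b). For suitable $r,q$ independent of $n$, the algorithm with*
$$N=\log(2/\delta)\times\begin{cases}(k/\epsilon)^{O(k)},&d=1,\\ \exp\big(O(k^{11/3}\epsilon^{-4})\big),&d=2,\end{cases}$$
*samples achieves, with probability at least $1-\delta$,*
$$\mathcal E_k(h)=\frac1n\sum_i\|h_i-f_i^{\le k}\|^2\le\epsilon .$$

Call a sequence of families *free of disorder chaos* if $\frac1n\sum_i\mathrm{opt}_k(i)\to0$ as $k\to\infty$, uniformly in $n$. Equivalently, resampling a small random fraction of the couplings changes the $f_i$ little on average.

**Corollary 1.** *Let $d=2$ and assume (a) and (b).*

1. *If the families are free of disorder chaos, then $\mathrm{err}(h)\le\epsilon$ is achieved with $N$ independent of $n$. Otherwise, predictors that each read a bounded number of couplings cannot achieve arbitrarily small error.*
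2. *Let $\tilde x$ be a noisy reading of $x$, generated independently in each coordinate with maximal correlation at most $\lambda<1$. With $N$ depending only on $\epsilon,\delta,\lambda$ and the constants, $\mathrm{err}(h)$ is within $\epsilon$ of the error of the best predictor based on $\tilde x$. That predictor may know the Hamiltonian and have unlimited computing power.*

*Proof.* We have $\mathrm{err}(h)\le\mathcal E_k(h)+\frac1n\sum_i\mathrm{opt}_k(i)$, and a function of $k$ couplings has order $k$. This gives the first part. For the second, the functions $\mathbb E[(f_i)_S\mid\tilde x]$ are orthogonal, with norms at most $\lambda^{|S|}\|(f_i)_S\|$. Hence every predictor based on $\tilde x$ has squared error at least $\mathrm{opt}_k(i)-\lambda^{2k+2}$. Take $k$ large. ∎

The bounds of Theorems 4 and 5 also hold in expectation over the data. For translation-invariant models and labels on a torus, they then hold for every single $i$.

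*Proof ideas.* Suppose an isolated square and the same square inside the system have different mean responses. Splice the two along a random curve, and shift the couplings near the curve in favor of whichever side they fall on. This gains more energy than the smoothness of the densities allows. We apply this after revealing most couplings, which turns a statement about means into one about all components of order at most $k$.

### C. Lower bounds

**Theorem 6.** *The following hold for $\beta=\infty$, uniform couplings and exact labels, with $R$, $\Delta$ and the local dimension bounded by absolute constants.*

1. *Let $d\ge3$. There are $\epsilon_0,c>0$ such that, for infinitely many $n$, every learner with $N\le cn^{1/(13d)}$ samples has $\mathcal E_1(h)\ge\epsilon_0$ with probability at least $1/2$ on some family. Each $h_i$ may use all $m$ labels of every sample.*
2. *Let $d=2$. For small $\epsilon$ and infinitely many $n$, every learner that computes $h_i$ from the inputs and the $i$-th labels of $N\le\exp(c\epsilon^{-1/3})$ samples has $\mathcal E_1(h)>\epsilon$ with probability at least $1/2$ on some family.*

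Since $\mathrm{err}\ge\mathcal E_k\ge\mathcal E_1$, the task of Theorem 5 has constant sample complexity exactly when $d\le2$.

## IV. The random Heisenberg model

Up to normalization, the benchmark of [1–3] is
$$H=\sum_{\langle ij\rangle}(1+x_{ij})\,C_{ij},\qquad C_{ij}=\tfrac13(X_iX_j+Y_iY_j+Z_iZ_j),$$
with uniform $x_{ij}\in[-1,1]$. The predicted observables are the $C_{ij}=-V_{ij}$, so the model fits our setting.

The experiments in [3] use lattices from $4\times5$ to $9\times5$. Treating each column as one site, Theorem 4 gives constant sample complexity on strips of any fixed width, with no unverified hypothesis. Theorem 5 and Corollary 1 apply on square lattices. Our constants are far too large to explain the observed accuracy quantitatively.

## V. Discussion

Independent couplings make local observables learnable in low dimensions, including at critical points and across phase boundaries. In three dimensions, some further assumption is necessary.

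The main open question is whether disorder chaos of these observables can occur in two dimensions with bounded local dimension. If it cannot, Corollary 1 gives small full error for all such systems. We also expect that the rate in Theorem 4 can be much improved. Finally, Theorem 6 leaves open whether sharing labels between observables avoids the exponential cost in two dimensions.

# Appendices

Appendix A reduces learning to a comparison with isolated tiles. Appendices B and C make this comparison and prove Theorems 4 and 5. Appendix D proves Theorem 6. Norms of vectors are written $|\cdot|_p$.

## Appendix A: Preliminaries

### 1. Cutting the system

For $A\subseteq\Lambda$, let $H_A$ be the sum of the terms supported in $A$, acting on the sites of $A$. Let $I(A)=\{i:\operatorname{supp}V_i\subseteq A\}$. Let $b(A)$ count the terms whose support meets both $A$ and $\Lambda\setminus A$. For $x\in\mathbb R^m$ define
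$$F_A(x)=\beta^{-1}\log\operatorname{tr}e^{-\beta H_A(x)},$$
which at $\beta=\infty$ is minus the ground energy. Let $f_i^A(x)$, for $i\in I(A)$, be the expectation of $V_i$ in the corresponding state.

The function $F_A$ depends only on $x_{I(A)}$. It is convex and $1$-Lipschitz in each coordinate. By the variational principle, $f^A(x)$ is a subgradient at $x$. In particular, $f_i^A$ is nondecreasing in $x_i$.

**Lemma 1.** *Let $A\subseteq B\subseteq\Lambda$. For $x\in[-2,2]^m$,*
$$|F_B(x)-F_A(x)-F_{B\setminus A}(x)|\le2b(A).\tag{1}$$
*For $x\in[-1,1]^m$ and every $z\in\mathbb R^{I(A)}$,*
$$F_A(x+z)\ge F_A(x)+\sum_{i\in I(A)}z_if_i^B(x)-2b(A).\tag{2}$$

*Proof.* The operator $H_B-H_A-H_{B\setminus A}$ has at most $b(A)$ terms, and the free energy is $1$-Lipschitz in operator norm. This gives (1). In (2), the couplings of those terms lie in $[-1,1]$ at both $x$ and $x+z$. So $F_A(x+z)-F_A(x)\ge F_B(x+z)-F_B(x)-2b(A)$, and the subgradient inequality for $F_B$ finishes the proof. ∎

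### 2. From locality to learning

Let $r>R$. If $L\ge2r$, partition $\Lambda$ into *tiles* by intersecting it with a grid of cubes of side $r$. There are at most $Cn/r^d$ tiles $T$, each with $b(T)\le Cr^{d-1}$. If $L<2r$, use the single tile $\Lambda$. For $i\in I(T)$ put
$$u_i=f_i-f_i^T.$$
These functions vanish when $L<2r$, so Appendices B and C may assume $L\ge2r$.

**Lemma 2.** *Take $q=\lceil CM\epsilon^{-3/2}\rceil$ and $N\ge C\epsilon^{-2}(2^kD)^4\log(2/\delta)$. With probability at least $1-\delta$, and also in expectation,*
$$\frac1n\sum_i\|h_i-f_i^{\le k}\|^2\le\epsilon+\frac Cr+C\max_T\frac1{r^d}\sum_{i\in I(T)}\|u_i^{\le k}\|^2 .$$
*If $k=M$, the same bound holds with both superscripts $\le k$ removed.*

*Proof.* Let $\Pi_i$ be conditional expectation given the bins of $x_j$ for $j\in\mathcal N_i$. It acts coordinate by coordinate, so it commutes with $u\mapsto u^{\le k}$. The projection of $f_i$ onto the span of the features is $\tilde f_i=(\Pi_if_i)^{\le k}$. Each component $(\Pi_if_i)_S$ is a function of the bins of $x_S$ bounded by $2^{|S|}$. Hence $\tilde f_i$ has a weight vector satisfying the norm constraint.

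*Estimation.* Let $G_i$ be the largest difference, in absolute value, between true and empirical squared error over admissible weights. The excess risk of $h_i$ over $\tilde f_i$ equals $\|h_i-\tilde f_i\|^2$, so this is at most $2G_i$.

Feature vectors have norm at most $\sqrt D$, and predictions are bounded by $Y=2^kD$. The Rademacher bound for linear classes [13] gives $\mathbb EG_i\le CY^2/\sqrt N$. Changing one sample changes $\frac1n\sum_iG_i$ by at most $CY^2/N$. By McDiarmid's inequality, this average is at most $CY^2\sqrt{\log(2/\delta)/N}$ with probability at least $1-\delta$.

*Approximation.* At most $Cn/r$ indices lie in no $I(T)$, and each has $\|\tilde f_i-f_i^{\le k}\|\le1$. For $i\in I(T)$,
$$\|\tilde f_i-f_i^{\le k}\|\le\|\Pi_if_i^T-f_i^T\|+\|u_i^{\le k}\| .$$

Put $\varphi(x)=(F_T(x+\eta e_i)-F_T(x))/\eta$. Then $f_i^T(x)\le\varphi(x)\le f_i^T(x+\eta e_i)$. Integrating in $x_i$ gives $\|\varphi-f_i^T\|^2\le C\eta$. The function $\varphi$ depends only on coordinates in $\mathcal N_i$ and is $(2/\eta)$-Lipschitz in each, so $|\varphi-\Pi_i\varphi|\le4M/(\eta q)$. Taking $\eta=c\epsilon$ makes $\|\Pi_if_i^T-f_i^T\|^2$ a small multiple of $\epsilon$. Adding the contributions proves the first claim.

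If $k=M$, then $\tilde f_i=\Pi_if_i$ and $\|\tilde f_i-f_i\|\le\|\Pi_if_i^T-f_i^T\|+\|u_i\|$. The same estimates apply. ∎

## Appendix B: One dimension

### 1. Contact points

The next lemma uses the sliding paraboloids of the Alexandrov–Bakelman–Pucci estimate [14].

**Lemma 3.** *Let $F:\mathbb R^\nu\to\mathbb R$ be convex and $1$-Lipschitz in each coordinate, and let $x$ satisfy (b). Let $0<s\le e^{-2\Gamma}/2$. With probability at least $e^{-Cs\nu}$, there is a vector $v$ such that*
$$F(x+z)\le F(x)+v\cdot z+\frac{|z|_2^2}{2s}\quad\text{for all }z\in\mathbb R^\nu.\tag{3}$$

*Proof.* Let $\Omega\subseteq\mathbb R^\nu$ be the closed set where (3) holds. On $\Omega$, convexity forces $F$ to be differentiable with $v=\nabla F(x)$, so $|v|_\infty\le1$. Define $\Psi(x)=x-s\nabla F(x)$ on $\Omega$.

The map $\Psi$ is onto $\mathbb R^\nu$. Indeed, for any $y$, a maximizer $x$ of $F(x)-|x-y|_2^2/(2s)$ satisfies (3) with $v=(x-y)/s$.

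It is also $1$-Lipschitz. Take $x,x'\in\Omega$ with gradients $v,v'$. At the point $x+s(v'-v)$, compare the upper bound (3) with the tangent plane at $x'$:
$$F(x')+v'\cdot(x-x')+\tfrac s2|v-v'|_2^2\le F(x).$$
Adding the symmetric inequality gives $s|v-v'|_2^2\le(v-v')\cdot(x-x')$. Expanding the square then yields $|\Psi(x)-\Psi(x')|_2\le|x-x'|_2$.

Let $\Omega'=\Psi^{-1}([-1+s,1-s]^\nu)$, a subset of $[-1,1]^\nu$. Let $g$ be the density of $x$. On $\Omega'$ we have $g(x)\ge e^{-\Gamma s\nu}g(\Psi(x))$. A $1$-Lipschitz map does not increase volume, so
$$\int_{\Omega'}g\ \ge\ e^{-\Gamma s\nu}\int_{[-1+s,1-s]^\nu}g\ \ge\ e^{-\Gamma s\nu}(1-e^{2\Gamma}s)^\nu\ \ge\ e^{-Cs\nu}.\qquad∎$$

### 2. Locality of disordered chains

**Theorem 7.** *Let $d=1$ and $0<\theta<1/2$. There is $r=\exp\exp(O(1/\theta))$, with $r\ge1/\theta$, such that every tile satisfies*
$$\sum_{i\in I(T)}\|u_i\|^2\le C\theta r.$$

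*Proof.* Every interval $Q$ has $b(Q)\le b_0$ for a constant $b_0$. Consider $Q\subseteq T$ with an assigned length $\ell\ge|Q|$. Call it *locked* if $F_Q$ satisfies (3) at $x$ with $s=1/(\theta\ell)$. This event depends only on $x_{I(Q)}$. For $\ell\ge C/\theta$, Lemma 3 gives it probability at least $\alpha=e^{-C/\theta}$.

Suppose $Q$ is locked, and let $w$ be the restriction to $I(Q)$ of either $f(x)$ or $f^T(x)$. By (2) and (3),
$$(w-v)\cdot z\le\theta\ell|z|_2^2/2+2b_0\quad\text{for all }z.$$
Optimizing over $z$ gives $|w-v|_2^2\le4b_0\theta\ell$. Therefore
$$\sum_{i\in I(Q)}u_i(x)^2\le16b_0\theta\ell.\tag{4}$$

We now cover $T$ by locked intervals, using a multiscale scheme of the kind used in [11]. Put
$$B=\lceil(\alpha\theta)^{-2}\rceil,\qquad j_*=1+\lceil\alpha^{-1}\log(1/\theta)\rceil,\qquad r=B^{j_*}.$$
By decreasing $\alpha$ if needed, we may assume $B\ge C/\theta$ and $B>R$. Subdivide the grid interval containing $T$ into nested blocks of lengths $B^j$, for $1\le j\le j_*$. Intersect the blocks with $T$, keeping $B^j$ as their assigned lengths.

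Let $U(Q)$ be the fraction of the smallest blocks of $Q$ that lie in no locked block within $Q$. For $j\ge2$,
$$U(Q)=\bar U\cdot\mathbf 1[Q\text{ is not locked}],$$
where $\bar U$ is the average of $U$ over the $B$ children of $Q$. These values are independent and lie in $[0,1]$. Hence
$$\mathbb EU(Q)\le(1-\alpha)\mathbb E\bar U+\mathbb E|\bar U-\mathbb E\bar U|\le(1-\alpha)\mathbb E\bar U+B^{-1/2}.$$
Iterating gives $\mathbb EU(T)\le(1-\alpha)^{j_*-1}+\theta\le2\theta$.

The maximal locked blocks are disjoint, so their contributions (4) total at most $16b_0\theta r$. There are at most $r/B\le\theta r$ of them, and at most $b_0$ terms cross the boundary of each. At most $\Delta rU(T)$ indices have $p_i$ outside all of them. Since $u_i^2\le4$, taking expectations proves the theorem. ∎

*Proof of Theorem 4.* Apply Theorem 7 with $\theta=c\epsilon$, and Lemma 2 with $k=M$ and accuracy $\epsilon/2$. Then $\log(2^kD)=O(r\log r)$. ∎

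## Appendix C: Bounded order in one and two dimensions

Here $r$ is a sufficiently large power of two. Put $\mu_1(r)=r^{-1/4}$ and $\mu_2(r)=(\log r)^{-3/8}$.

### 1. Comparing means

The following lemma plays the role of [11, Corollary 2.2]. We need it for quantum systems, for non-Gaussian laws and with a faster rate, so we prove it directly. The multiscale curve follows the geometry of Leighton and Shor [16] and of Ding and Wirth [15]. We do not try to optimize the exponent.

**Lemma 4.** *Let $d\le2$, and let $x$ have any product law on $[-1,1]^m$. Let $J\subseteq I(T)$. Suppose each $x_i$ with $i\in J$ has a density that is Lipschitz on $\mathbb R$, with Fisher information at most $\mathcal I$, where $\mathcal I\ge1$. Then*
$$\bar w:=r^{-d}\sum_{i\in J}|\mathbb Eu_i|\le C\,\mathcal I^{1/4}\mu_d(r).$$

*Proof.* For $z\in\mathbb R^J$ define
$$\Phi(z)=\mathbb E\big[F_T(x+z)-F_T(x)-z\cdot f^T(x)\big]\ge0 .$$
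We first prove two inequalities.

*Smoothness.* For $z,\xi\in\mathbb R^J$,
$$\Phi(z+\xi)+\Phi(z-\xi)-2\Phi(z)\le\sqrt{\mathcal I}\,|\xi|_1|\xi|_2.\tag{5}$$
The left side is $\mathbb E\,\varphi(x)-\mathbb E\,\varphi(x-\xi)$, where $\varphi(x)=F_T(x+z+\xi)-F_T(x+z)$ is bounded by $|\xi|_1$. Let $g$ be the density of $x_J$. Its $L^1$ distance from its translate by $\xi$ is at most $\int|\xi\cdot\nabla g|$. This is at most $\sqrt{\mathcal I}|\xi|_2$, because the scores $\partial_i\log g$ are independent and centered.

*Splicing.* For $|z|_\infty\le1$ and $A\subseteq T$,
$$\Phi(z)\ge\sum_{i\in J:\,p_i\in A}z_i\,\mathbb Eu_i-C\big(b(A)+b(T)\big).\tag{6}$$
To see this, split $F_T$ into $F_A+F_{T\setminus A}$ using (1), at both $x$ and $x+z$. Apply (2) to $A\subseteq\Lambda$ and to $T\setminus A\subseteq T$. This gives slopes $f_i$ on $I(A)$ and $f_i^T$ on $I(T\setminus A)$. At most $b(A)$ indices of $I(T)$ belong to neither set, and $b(T\setminus A)\le b(A)+b(T)$.

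Let $a_i=\operatorname{sign}\mathbb Eu_i$ and $0<\kappa\le1$.

*The case $d=1$.* Take $\xi=\kappa r^{-1/2}a$. By (6) with $A=T$, we have $\Phi(\xi)\ge\kappa\sqrt r\,\bar w-C$. By (5) at $z=0$, we have $\Phi(\xi)\le C\kappa^2\sqrt{\mathcal Ir}$. Choose $\kappa=(\mathcal Ir)^{-1/4}$.

*The case $d=2$.* Let $G=\lfloor\frac14\log_2r\rfloor$ and $\theta=G^{-1/2}$. Let $U$ range over the dyadic subintervals of $[0,r)$ of the $G$ lengths $r/8,\dots,r/2^{G+2}$. Then $\sum_U|U|=Gr$, and $\theta|U|\ge1$.

Let $\phi_U(s)=\operatorname{dist}(s,\mathbb R\setminus U)$, and let $\tau_U$ be independent uniform signs. Define
$$\gamma=\theta\sum_U\tau_U\phi_U,\qquad\gamma_U=\theta\sum_{|U'|>|U|}\tau_{U'}\phi_{U'} .$$
On $U$ we have $|\gamma-\gamma_U|\le\theta|U|\le r/8$. Also $\mathbb E|\gamma'(s)|\le\theta\sqrt G=1$ for almost every $s$.

On the torus $(\mathbb R/r\mathbb Z)^2$, define a band, cells and a shift:
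$$\mathcal A=\{(s,t):\gamma(s)-r/2\le t<\gamma(s)\},$$
$$\mathcal C_U=\{(s,t):s\in U,\ |t-\gamma_U(s)|\le\theta|U|\},$$
$$\zeta=\sum_U\tau_U\kappa_U\mathbf 1_{\mathcal C_U},\qquad\kappa_U=\frac{\kappa}{\sqrt\theta\,|U|}.$$
For large $r$ we have $|\zeta|\le1$. Regard $T$ as a set of integer points of the torus, and let $\omega$ be an independent uniform point of the torus. We apply (6) to
$$A=\{p\in T:p+\omega\in\mathcal A\},\qquad z_i=a_i\zeta(p_i+\omega),$$
and average over $\tau$ and $\omega$.

First consider the sum in (6). The section of $\mathcal C_U\cap\mathcal A$ above $s\in U$ has length $\theta|U|+\gamma(s)-\gamma_U(s)$. Its correlation with $\tau_U$ is $\theta\phi_U(s)$. Each $p_i+\omega$ is uniform, so the sum has mean
$$\bar w\;\mathbb E\!\int_{\mathcal A}\zeta=\bar w\sum_U\kappa_U\theta\frac{|U|^2}4=\tfrac14\,\bar w\,\kappa\,G^{3/4}r .$$

Next consider the boundary. Given $\tau$, two sites within distance $R$ are separated by $A$ with probability at most $2R(r+\int|\gamma'|)/r^2$. There are $O(r^2)$ such pairs in $T$, and $b(T)\le Cr$. Thus $\mathbb E\,b(A)\le Cr$.

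Finally, fix $\omega$ and build $z$ by adding the cells in order of decreasing length. Each cell is determined by earlier signs, and its own sign is independent of them. It contains $p_i+\omega$ for at most $3\Delta\theta|U|^2$ indices $i$. Applying (5) at each step gives
$$\mathbb E\,\Phi(z)\le C\sqrt{\mathcal I}\sum_U\kappa_U^2(\theta|U|^2)^{3/2}=C\sqrt{\mathcal I}\,\kappa^2G^{3/4}r .$$

Together these estimates give $\bar w\le C\kappa\sqrt{\mathcal I}+C/(\kappa G^{3/4})$. Choose $\kappa=\mathcal I^{-1/4}G^{-3/8}$. ∎

### 2. From means to functions of the disorder

**Theorem 8.** *Let $d\le2$ and assume (a) and (b). For every $k\ge1$ and every tile,*
$$r^{-d}\sum_{i\in I(T)}\|u_i^{\le k}\|^2\le C\big(k\,\mu_d(r)\big)^{2/3}.$$

*Proof.* Let $1/\eta\ge2$ be an integer. For $e\in\eta\mathbb Z\cap[-1,1]$, set
$$\psi_e(t)=\cos^2\!\Big(\frac{\pi(t-e)}{2\eta}\Big)\,\mathbf 1[|t-e|\le\eta].$$
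These functions sum to $1$ on $[-1,1]$. Independently for each $j$, draw a rounded value $\hat x_j=e$ with probability $\psi_e(x_j)$. Each value has probability at most $C\eta$.

Given $\hat x_j=e$ with $|e|<1$, the density of $x_j$ is proportional to $g_j\psi_e$. It is Lipschitz on $\mathbb R$. Its Fisher information is at most $C/\eta^2$, since $(\psi_e')^2/\psi_e\le\pi^2/\eta^2$.

Let $B\subseteq[m]$ contain each index independently with probability $1/(k+1)$. Let $\mathcal G$ be generated by $B$, all the $\hat x_j$, and $x_{B^c}$. Given $\mathcal G$, the law of $x$ is a product. Lemma 4 with $J=\{i\in B\cap I(T):|\hat x_i|<1\}$ gives
$$\sum_{i\in J}\big|\mathbb E[u_i\mid\mathcal G]\big|\le Cr^d\eta^{-1/2}\mu_d(r).\tag{7}$$

Fix $i\in I(T)$ and a set $B\ni i$. Put $\varphi=\mathbb E[u_i\mid x_i,x_{B^c}]$. Both $f_i$ and $f_i^T$ are monotone in $x_i$, so $\varphi$ has total variation at most $4$ in $x_i$. The supports of the $\psi_e$ have bounded overlap. Summing the oscillations of $\varphi$ over them gives
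$$\mathbb E\big|\varphi-\mathbb E[\varphi\mid\hat x_i,x_{B^c}]\big|\le C\eta .$$

The inner expectation equals $\mathbb E[u_i\mid\hat x_i,x_{B^c}]$, which is an average of $\mathbb E[u_i\mid\mathcal G]$. Also $\Pr(|\hat x_i|=1)\le C\eta$. By Jensen's inequality and $|\varphi|\le2$,
$$\|\varphi\|^2\le2\,\mathbb E|\varphi|\le2\,\mathbb E\Big[\mathbf 1_{i\in J}\,\big|\mathbb E[u_i\mid\mathcal G]\big|\ \Big|\ B\Big]+C\eta .$$

On the other hand, $\|\varphi\|^2=\sum_{S:\,S\cap B\subseteq\{i\}}\|(u_i)_S\|^2$. Conditional on $i\in B$, a set of size at most $k$ appears in this sum with probability at least $(1-\frac1{k+1})^k\ge1/3$. Therefore
$$\|u_i^{\le k}\|^2\le6(k+1)\,\mathbb E\Big[\mathbf 1_{i\in J}\,\big|\mathbb E[u_i\mid\mathcal G]\big|\Big]+C\eta .$$

Summing over $i$ and using (7) bounds the left side of the theorem by $C(k\eta^{-1/2}\mu_d(r)+\eta)$. Take $\eta$ of order $(k\mu_d(r))^{2/3}$. If this exceeds $1/2$, the theorem is trivial. ∎

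*Proof of Theorem 5.* Take $r$ of order $k^4\epsilon^{-6}$ for $d=1$, and $\log r$ of order $k^{8/3}\epsilon^{-4}$ for $d=2$. Combine Theorem 8 with Lemma 2 at accuracy $\epsilon/2$, noting that $\log(2^kD)=O(k\log r)$. Since $h_i$ has order $k$, we have $\|h_i-f_i\|^2=\|h_i-f_i^{\le k}\|^2+\mathrm{opt}_k(i)$. ∎

## Appendix D: Lower bounds

Both examples are classical Ising models. A spin $\sigma_i$ carrying a random field has almost surely the same value in all ground states. Indeed, two configurations that differ there have an energy difference that is a nonconstant affine function of $x$.

In a grid of side $t$, every set $A$ containing at most half the vertices has edge boundary
$$|\partial A|\ge2|A|/t.\tag{8}$$
This follows from $|A|/(2t^d)\le\operatorname{Var}(\mathbf 1_A)\le|\partial A|/(4t^{d-1})$, where the second inequality is subadditivity of variance over the coordinates.

### 1. An information bound

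Let $\xi\in\mathbb R^\nu$ be a function of $x$ whose coordinates are independent, and all uniform on $[-1,1]$ or all uniform on $\{\pm1\}$. For $w\in\{\pm1\}^\nu$ put $\chi_w=\operatorname{sign}(w\cdot\xi)$, with $\operatorname{sign}0=1$.

**Lemma 5.** *Let $\nu$ be large and $w$ uniform. If a predictor $h$ is computed from a random variable $Z$, then*
$$\Pr\big(|\langle h,\chi_w\rangle|>\|h\|/10\big)\le\frac{I(w;Z)+1}{c\nu},$$
*where $I(w;Z)$ is the mutual information.*

*Proof.* By the bivariate central limit theorem, there is $\alpha>0$ such that $|w\cdot w'|\le\alpha\nu$ implies $|\langle\chi_w,\chi_{w'}\rangle|\le1/200$. For each $w$, the condition fails for at most a fraction $2e^{-\alpha^2\nu/2}$ of all $w'$.

Fix $h$, and suppose the event holds for more than a fraction $400e^{-\alpha^2\nu/2}$ of all $w$. We could then greedily choose $200$ of them that satisfy the condition pairwise. A suitably signed sum of their $\chi_w$ has norm less than $20$ and inner product with $h$ greater than $20\|h\|$, which is impossible.

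So the event has probability at most $e^{-c\nu}$ when $w$ and $Z$ are independent. If its true probability is $P$, data processing for relative entropy gives $I(w;Z)\ge Pc\nu-\log2$. ∎

We combine this with a criterion for failure. Suppose $f_i=\pm a'\sigma_i$, and
$$\|\sigma_i-\chi_w\|\le\tfrac1{10},\qquad\|\chi_w^{\le1}\|\ge\tfrac12,\qquad|\langle h_i,\chi_w\rangle|\le\tfrac1{10}\|h_i\|.\tag{9}$$
Then $|\langle h_i,\sigma_i\rangle|\le\|h_i\|/5$, so $\|h_i-f_i\|^2\ge0.96\,a'^2$. Also $\|\sigma_i^{\le1}\|\ge0.4$, so $\mathrm{opt}_1(i)\le0.84\,a'^2$. The excess error at $i$ is thus at least $0.12\,a'^2$.

### 2. Three or more dimensions

We embed hierarchical random field Ising models, in the spirit of [17], and couple their top spins with unknown signs. It suffices to treat $d=3$, since higher dimensions follow by stacking independent copies.

*Step 1: the model.* Let $K$ be large and even, $\nu=2^{K/2}$, and $L=2\nu\cdot64^K=2\nu^{13}$. For $1\le j\le K$, divide $\Lambda$ into level-$j$ cubes of side $64^j$. A level-$j$ vertex is a site whose coordinates are all congruent to $2^{j-1}$ modulo $2^j$, and each vertex carries a spin.

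Within a level-$j$ cube, these vertices form a grid of side $t_j=32^j$. Couple grid neighbors ferromagnetically with strength $1$. Couple each level-$(j+1)$ vertex $p$ ferromagnetically, with strength $1/(8t_{j+1})$, to the level-$j$ vertex $p-2^{j-1}(1,1,1)$. The two lie in the same level-$j$ cube.

The level-$K$ cubes form rows of $2\nu$ cubes along the first axis. In each row, call $\nu$ of them *inputs* and the others *outputs*. The level-$1$ vertices, called *leaves*, carry the random fields. We take $V_i=aZ_i$ in inputs and $V_i=a^3Z_i$ in outputs, for a small constant $a\le1/256$. The total field on an input has variance $v=a^22^{18K}/24$.

Give each row an independent uniform matrix $W\in\{\pm1\}^{\nu\times\nu}$. The row contains $t_K^2=\nu^22^{9K}$ lines of level-$K$ vertices parallel to the first axis. Assign $2^{9K}$ lines to each pair of an output $\lambda$ and an input $\mu$. On each of them, couple one vertex of $\lambda$ to one vertex of $\mu$ with strength $2^{-9K}a\sqrt{v/\nu}\,W_{\lambda\mu}$. These *long couplings* have magnitude at most $1/8$.

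To make the model geometrically local, replace each coupling by a chain of new spins along a lattice path that changes one coordinate at a time. All bonds of the chain have the magnitude of the original coupling, and one carries its sign. Minimizing over the new spins restores that coupling up to a constant.

Every point on a path of level $j$, or between levels $j$ and $j+1$, has a coordinate of $2$-adic valuation $j-1$ or $j$. So each site meets paths of boundedly many levels, and boundedly many paths per level. Assumption (a) holds with a bounded number of qubits per site.

*Step 2: each grid is aligned.* Suppose that in a ground state some grid of side $t$ has a nonempty minority set $A$. Fields and couplings to other levels total at most $1/(4t)$ per vertex. At most $|\partial A|+|A|/t$ lines along the first axis meet $A$, and each has at most one long coupling. By (8), the external terms acting on $A$ have total strength at most $\frac5{16}|\partial A|$. Flipping $A$ therefore lowers the energy, a contradiction.

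Each cube thus acts as a single spin. A level-$j$ cube is coupled to its parent with strength
$$\kappa_j=\frac{t_j^3}{8}\cdot\frac1{8t_{j+1}}=2^{10j-11}.$$

*Step 3: solving the trees.* Consider an input cube. For a level-$j$ cube $Q$ inside it, let $S_Q$ be the sum of the fields in $Q$. Its variance is $v_j=a^22^{18j}/24$, so $\sqrt{v_j}/\kappa_j\le Ca2^{-j}$.

Minimizing over descendants leaves an effective field $\hat S_Q$. At level $1$ it equals $S_Q$. At level $j+1$,
$$\hat S_Q=\sum_{Q'\text{ child of }Q}\operatorname{clip}(\hat S_{Q'}),$$
where clip truncates to $[-\kappa_j,\kappa_j]$. A child agrees with its parent whenever $|\hat S_{Q'}|<\kappa_j$.

Put $e_j=\|\hat S_Q-S_Q\|/\sqrt{v_j}$. The errors from different children are independent and symmetric. We have $|\operatorname{clip}(S)-S|\le S^2/\kappa_j$ and $\mathbb ES_{Q'}^4\le3v_j^2$. Hence
$$e_{j+1}\le e_j+\sqrt{3v_j}/\kappa_j,$$
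and so $e_j\le Ca$ for all $j$. By Chebyshev's inequality, a given leaf differs from its top spin with probability at most $\sum_jCa^24^{-j}\le Ca^2$. The same holds in outputs with $a^3$ in place of $a$.

*Step 4: the top spins.* Let $s_\mu$ and $s'_\lambda$ be the top spins of a row in a ground state. Whenever the arguments are nonzero,
$$s_\mu=\operatorname{sign}\Big(\frac{\hat S_\mu}{\sqrt v}+\frac{a(W^{\mathsf T}s')_\mu}{\sqrt\nu}\Big),\qquad
s'_\lambda=\operatorname{sign}\Big(\frac{\hat S_\lambda}{a\sqrt v}+\frac{(Ws)_\lambda}{\sqrt\nu}\Big).$$
With probability $1-o(1)$ as $K\to\infty$, the operator norm of $W$ is at most $C\sqrt\nu$ [18]. Fix such a $W$, and put $\xi_\mu=\operatorname{sign}S_\mu$.

On average over $\mu$, the first argument differs from $S_\mu/\sqrt v$ by at most $Ca^2$ in mean square. By the central limit theorem, $\Pr(|S_\mu|\le\sqrt{av})\le C\sqrt a+o(1)$. So the expected fraction of inputs with $s_\mu\ne\xi_\mu$ is at most $C\sqrt a+o(1)$.

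On average over $\lambda$, the second argument then differs from $(W\xi)_\lambda/\sqrt\nu$ by at most $C\sqrt a+o(1)$ in mean square. Repeating the comparison at threshold $a^{1/6}$ shows that $s'_\lambda\ne\chi_{W_\lambda}$ with average probability at most $Ca^{1/6}+o(1)$. Here $W_\lambda$ is row $\lambda$ of $W$.

Fix $a$ small enough. By Step 3 and Markov's inequality, for large $K$ the first condition in (9) holds with probability at least $7/8$ over $W$ and a uniform output leaf $i$. The second condition holds because the correlation of $\chi_w$ with the unit-norm linear function $\sum_\mu w_\mu S_\mu/\sqrt{\nu v}$ tends to $2/\pi$.

*Step 5: counting information.* For almost every $x$, the labels in a row are determined by $x$ and the $2\nu$ top spins, through a rule that does not involve $W$. Let $Z$ consist of all training data and the learner's randomness. The other rows are independent of $W$, so $I(W;Z)\le2\nu N$. The $W_\lambda$ are independent, so $\sum_\lambda I(W_\lambda;Z)\le2\nu N$.

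If $N\le c\nu$, Lemma 5 gives the third condition in (9) with probability at least $7/8$. In expectation, at least three quarters of the $n/16$ output leaves then satisfy (9). For some fixed choice of the matrices, at least half of them do so with probability at least $1/2$. On that event, $\mathcal E_1(h)\ge0.12\,a^6/32$. Since $\nu=(L/2)^{1/13}$, this proves Theorem 6(1). ∎

### 3. Two dimensions

On a square of side $2^K$, take
$$H(x)=-\sum_{p\sim p'}Z_pZ_{p'}-a\sum_pw_px_pZ_p,\qquad a=cK^{-3/2},$$
with unknown uniform signs $w_p$. Larger systems are obtained from disjoint copies.

Let $\bar S_Q$ be the mean of the fields $aw_px_p$ over a dyadic square $Q$ of side $2^j$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every such square satisfies $|\bar S_Q|\le3a\sqrt K\,2^{-j}$. Assume this event.

For a spin configuration $\sigma$, let $\bar\sigma_Q$ be its mean over $Q$. For $p\in Q$, let $Q(p)$ be the child of $Q$ containing $p$. Telescoping over scales gives
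$$a\sum_pw_px_p\sigma_p=\bar S_\Lambda\sum_p\sigma_p+\sum_Q\sum_{p\in Q}(\bar S_{Q(p)}-\bar S_Q)(\sigma_p-\bar\sigma_Q),$$
where $Q$ ranges over dyadic squares of side at least $2$.

By (8), $\sum_{p\in Q}|\sigma_p-\bar\sigma_Q|$ is at most $2^{j+1}$ times the number of disagreeing edges in $Q$. So the double sum is at most $CaK^{3/2}$ times the total number of disagreeing edges. Each such edge costs energy $2$. For small $c$, the ground state is therefore constant and equal to $\chi_w=\operatorname{sign}(w\cdot x)$.

The first condition in (9) thus holds at every site for large $K$. The second holds because $\chi_w$ has correlation tending to $\sqrt{2/\pi}$ with the normalized function $w\cdot x$.

The labels at one site carry at most $N$ bits. If $N\le c4^K$, Lemma 5 gives the third condition with probability at least $3/4$. For some $w$, it follows that $\mathcal E_1(h)\ge0.06\,a^2$ with probability at least $1/2$. Choosing $K=\lfloor c'\epsilon^{-1/3}\rfloor$ with $c'$ small proves Theorem 6(2). ∎
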